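\documentclass[a4paper,11pt]{amsart}

\usepackage[margin=2.2cm]{geometry}
\usepackage{amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ext}{\mathsf{Ext}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Errc}{\mathrm{Err}^{\mathrm{co}}}
\newcommand{\sdp}{\mathrm{sdp}}
\newcommand{\val}{\mathrm{val}^*}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator*{\E}{\mathbb{E}}

\begin{document}

\title{Quantum-proof extractors can fail against commuting operator adversaries}
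\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study whether privacy amplification depends on the mathematical model used for the
memory of the adversary. We construct strong extractors on $n$ bits with error
$2^{-\Omega(n^{1/3})}$ against every finite-dimensional quantum adversary who has learned up
to $\Theta(n^{2/3})$ bits about the source. An adversary described by a von Neumann algebra
distinguishes the output from uniform with advantage $0.99$ after learning only $O(n^{1/3})$
bits. Hence there are quantum-proof extractors for which every level of the semidefinite
programming (SDP) hierarchy of Berta, Fawzi and Scholz gives an almost trivial bound. We also
obtain a partial Boolean function whose one-way communication complexity is quadratically
smaller with commuting operator entanglement than with tensor product entanglement. The
construction starts from a non-hyperlinear group, recently shown to exist, and glues many
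copies of a derived group along an expander without short cycles.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Setting}

Privacy amplification turns a string that is partly known to an adversary into a shorter
string that is almost unknown to her. The tool for this is a randomness extractor, a family of
functions
\begin{align}
\Ext=\big\{f_s:\{0,1\}^n\to\{0,1\}^m\big\}_{s\in\{0,1\}^d}\,,
\end{align}
one of which is selected by a public random seed $s$. Many extractors remain secure when the
adversary has a quantum memory~\cite{Ren05,KT08,DPVR12} and are then called quantum-proof.
Gavinsky, Kempe, Kerenidis, Raz and de Wolf~\cite{GKKRW08} showed that this is not automatic.
One would therefore like a general method to certify that a given extractor is quantum-proof.

Berta, Fawzi and Scholz~\cite{BFS16} proposed such a method. They wrote the error of an
extractor on sources of min-entropy $k$ as a bilinear program and replaced its variables by
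operators, which gives
\begin{align}\label{eq:co}
\begin{aligned}
\Errc(\Ext,k):=\;&\underset{(\cH,\psi,E,D)}{\text{maximize}}
&&\frac1{2^d}\sum_{x,s,y}\Big[\delta_{f_s(x)=y}-\frac1{2^m}\Big]
\langle\psi|E_xD_{s,y}|\psi\rangle\\
&\text{subject to}
&&[E_x,D_{s,y}]=0\quad\forall x,s,y\\
&&&0\preceq E_x\preceq2^{-k}\,\id\quad\forall x,\qquad\textstyle\sum_xE_x=\id\\
&&&0\preceq D_{s,y}\preceq\id\quad\forall s,y\,.
\end{aligned}
\end{align}
Here $\psi$ is a unit vector in an arbitrary Hilbert space $\cH$, and maximize stands for a
supremum. The measurement $\{E_x\}$ generates the source, and the bound on $E_x$ ensures that
the adversary guesses $x$ with probability at most $2^{-k}$. She uses the test $D_{s,y}$ to
decide whether $y$ is the real output. Her memory is the von Neumann algebra generated by
these tests, as in~\cite{BFuS16}. The SDP hierarchy of~\cite{BFS16} gives upper bounds
$\Err^{\sdp_\ell}(\Ext,k)$ that decrease to~\eqref{eq:co} as $\ell\to\infty$.

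The usual definition of a quantum-proof extractor instead describes the memory by density
matrices. Let $\Err^*(\Ext,k)$ denote the value of~\eqref{eq:co} when $\cH$ is restricted to
finite dimensions. It was argued in~\cite{BFS16} that Connes' embedding conjecture would imply
$\Err^*=\Errc$. The conjecture is false, because the corresponding two values of a nonlocal
game can differ~\cite{JNVWY20}. This does not settle the matter for extractors. The referee of
a game chooses the questions, whereas the adversary of an extractor chooses the source.
If we encode a pair of correlated questions into the source and the output, she can ignore the
game, store a little information about the first question, and detect the correlation.
Moreover, when $m$ or $n-k$ is small, even the classical error controls
$\Errc$~\cite[Section 3.3]{BFS16}; see also~\cite{KT08,BFS17}.

\subsection{Results}

We show that the two notions of security are different, and that one error can be close to
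zero while the other is close to one. Call $n-k$ the leakage. For every large even $r$ we
construct an extractor with $n=\Theta(r^3)$, $m=\Theta(r^2)$ and $d=r$ that has the following
two properties (Theorem~\ref{thm:main}).
\begin{itemize}
\item It is quantum-proof in the usual sense for leakage $r^2/16$, with error at most
$2^{1-r/16}$.
\item For every fixed $\varepsilon>0$, we have $\Errc\geq1-\varepsilon$ already for leakage
$O(r)$.
\end{itemize}
The attack thus needs only about the square root of the leakage that is harmless in finite
dimensions. It follows that no level of the SDP hierarchy certifies this extractor. The
possibility of a large gap between the first level and $\Err^*$ was left open
in~\cite[Section 3.3]{BFS16}, and our gap persists in the limit of all levels. A second
consequence is a separation of $O(n^{1/3})$ versus $\Omega(n^{2/3})$ between the two models of
entanglement for the one-way communication complexity of a partial Boolean function. We are
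not aware of an earlier separation of these models for either task.

In our extractor every output $y$ names an involution in an infinite group, and the $2^r$
outputs belonging to a typical source string lie in a subgroup of order at most $2^{r+1}$. The attack
stores a state that is invariant under this subgroup. Two steps are needed to rule out all
finite-dimensional attacks. First, we bound the $r$-th moment of the adversary's test by the
entangled value of a repeated game, through a bound on products of three operators and complex
interpolation. Second, we remove the detectable correlation between questions by identifying
the outputs of many copies of the construction at random. These identifications impose new
relations on the group, and a curvature argument shows that the attack survives them.

\medskip
\noindent\textbf{Related work:} We rely on the non-hyperlinear group of Alekseev, Liu and
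Thom~\cite{ALT26}, in the form of a linear system game~\cite{PS23,GYZ26}, and on the parallel
repetition theorem of Dinur, Steurer and Vidick~\cite{DSV15}. Several further ideas are borrowed.
The Fourier analysis follows H{\aa}stad's three-query test~\cite{Has01}, which Taller and
Vidick~\cite{TV25} extended to entangled provers. Deriving many queries from few free bits is
the principle of~\cite{ST00,Cha16}, and splitting linear forms into two classes, neither of
which spans a given form, is the complexity-one condition of~\cite{GT10}. Our gluing lemma is an
instance of the Gersten--Stallings theory of non-positively curved
amalgams~\cite{Sta91},~\cite[Chapter II.12]{BH99}, and we include a direct proof. The attack
uses the subgroup membership test of Watrous~\cite{Wat00}, which was brought to one-way
communication in~\cite{ALRT11}. A recent separation between one-way communication with and
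without tensor product entanglement is given in~\cite{AKLN26}.

\subsection{Organization of the Paper}

Section~\ref{sec:main} contains the construction, the main theorem and its proof from three
lemmas. Section~\ref{sec:applications} draws the consequences for SDP hierarchies and for
communication. The three lemmas are proved in the appendices.

\section{Separating the Two Models}\label{sec:main}

\subsection{Setup}

We write $Y:=\{0,1\}^m$ for the set of outputs. Expectations are uniform unless stated
otherwise, $\|\cdot\|_p$ is the Schatten norm, and a contraction is a matrix of operator norm
at most one. The standard error of an extractor against quantum side information is
\begin{align}\label{eq:Q}
\begin{aligned}
Q(\Ext,k):=\;&\underset{(\rho,\omega,D)}{\text{maximize}}
&&\E_{x,s}\tr\Big[\rho_x\Big(D_{s,f_s(x)}-\E_yD_{s,y}\Big)\Big]\\
&\text{subject to}
&&0\preceq\rho_x\preceq2^{n-k}\omega\quad\forall x,\qquad\E_x\tr[\rho_x]=\tr[\omega]=1\\
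&&&0\preceq D_{s,y}\preceq\id\quad\forall s,y\,,
\end{aligned}
\end{align}
where the variables are matrices of any finite size. The constraint on $\rho_x$ says that the
state $2^{-n}\sum_x|x\rangle\langle x|\otimes\rho_x$ has conditional min-entropy at least $k$.
The maximum over $D$ is the trace distance of the joint state of seed, output and memory from
the state in which the output is uniform and independent. Taking $\omega=\E_x\rho_x$ recovers
the finite-dimensional version of~\eqref{eq:co}, so that
$\Err^*\leq Q$~\cite[Section 3.3]{BFS16}. We prove security for the larger quantity $Q$.

We denote by $\val(\cG)$ the supremum of the winning probability of a two-prover game $\cG$
over finite-dimensional entangled strategies. As in~\cite{BFS16}, we use that for a density
matrix $\omega$ with canonical purification $\psi$ we have
\begin{align}\label{eq:selfpolar}
\tr\big[M\omega^{1/2}N\omega^{1/2}\big]=\langle\psi|M\otimes N^T|\psi\rangle\,.
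\end{align}

\subsection{Linear System Games}\label{sec:game}

Consider a finite system of linear equations over $\F$. In the associated game, Alice assigns
values to the variables of a random equation and Bob assigns a value to one of these variables.
They win if the equation holds and their values agree. The solution group $\Gamma$ is generated
by one element for each variable and a central element $J$, all squaring to one. The variables
of each equation commute, and their product is $J^b$, where $b$ is the right-hand side. We use
two known results.

\begin{fact}\label{fact:lcs}
There is a linear system over $\F$ such that $J\neq1$ in $\Gamma$ and the associated game has
$\val<1$.
\end{fact}

Indeed, there is a non-hyperlinear group~\cite{ALT26} and hence a finitely presented one.
By~\cite[Proposition 5.8]{PS23} this yields a linear system game with $\val<1$ and commuting
operator value one; an explicit such game is given in~\cite{GYZ26}. A perfect commuting
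operator strategy exists exactly when $J\neq1$~\cite[Theorem 4]{CLS17}.

\begin{fact}[{\cite[Theorem 1]{DSV15}}]\label{fact:dsv}
Let $\cG$ be a projection game, meaning that for each pair of questions an answer of Alice is
compatible with at most one answer of Bob. If $\val(\cG)<1$, then there is $\theta<1$ such that
$\val(\cG^{\otimes\ell})\leq\theta^\ell$ for all $\ell$.
\end{fact}

Fix a system as in Fact~\ref{fact:lcs}. The variables of one equation generate, together with
$J$, an elementary abelian $2$-subgroup of $\Gamma$. Choose $w$ such that the number of
equations and the orders of these subgroups are at most $2^w$. List the subgroups as $A_e$ for
$e\in\{0,1\}^w$, with every equation occurring at least once.

We define a game $\cG$ as follows. The referee picks $e$ and $g\in A_e$ uniformly. Alice
receives $e$ and answers with a character of $A_e$. Bob receives the subgroup
$B=\langle g,J\rangle$ of $\Gamma$ and answers with a character of $B$. They win if the two
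characters agree on $B$ and send $J$ to $-1$. This is a projection game. Each question pair in
which $g$ is a variable of equation $e$ has probability at least $4^{-w}$. Thus a strategy that
loses $\cG$ with probability $\delta$ gives a strategy that loses the linear system game with
probability at most $4^w\delta$, and so $\val(\cG)<1$. With $\theta$ from Fact~\ref{fact:dsv} we put
\begin{align}\label{eq:constants}
\mu:=2^{-w}\quad\text{and}\quad\vartheta:=1-\mu+\mu\sqrt\theta<1\,,
\end{align}
and we fix an integer $c\geq12$ with $\vartheta^{c/4}\leq1/8$. All of these are absolute constants.

\subsection{New Extractor}\label{sec:construction}

Let $r$ be a large even integer and set $t:=cr^2$ and $m:=24wt$. By the Gilbert--Varshamov
bound there is a linear code $\cC\subseteq\F^t$ of dimension $2r^2\leq t/6$ and distance at
least $t/4$. For $b\in\F^t$ write $J^b:=(J^{b_1},\dots,J^{b_t})\in\Gamma^t$, and define
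\begin{align}
K:=\{J^b:b\in\cC^\perp\}\,,\qquad G:=(\Gamma^t/K)\times\{\pm1\}\,,\qquad
Z:=\{(J^bK,1):b\in\F^t\}\,.
\end{align}
Since $J\neq1$, the central subgroup $Z$ of $G$ has order $2^{2r^2}$. For a tuple
$\mathbf e=(e_1,\dots,e_t)$ let $A_{\mathbf e}:=A_{e_1}\times\dots\times A_{e_t}\leq\Gamma^t$, and put
\begin{align}
[h]:=(hK,-1)\in G\,,\qquad V:=\big\{[h]:h\in A_{\mathbf e}\text{ for some }\mathbf e\big\}\,.
\end{align}
The set $V$ consists of elements of order two and is a union of cosets of $Z$. In particular
$2^{2r^2}\leq|V|\leq2^{2wt}$.

A family of permutations $(\pi_v)_{v\in V}$ of $Y$ defines a bipartite multigraph on two copies
of $Y$, with an edge labeled $v$ from the left vertex $j$ to the right vertex $\pi_v(j)$. We
call $j$ \emph{good} if it lies on no cycle of length less than $12$, where a double edge counts
as a cycle. The following is proved in Appendix~\ref{app:permutations}.

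\begin{lemma}\label{lem:permutations}
For $r$ large enough there are permutations $(\pi_v)_{v\in V}$ such that:
\begin{enumerate}
\item For every $v\in V$ and every function $F$ from $Y$ to a Hilbert space with $\E_yF(y)=0$,
\begin{align}
\E_j\Big\|\E_{z\in Z}F\big(\pi_{vz}(j)\big)\Big\|^2\leq2^{-r^2}\E_y\|F(y)\|^2\,.
\end{align}
\item All but a fraction $1/|V|$ of the left vertices are good.
\end{enumerate}
\end{lemma}

Fix such permutations. A source string $x$ specifies a left vertex $j$, a tuple $\mathbf e$ and
a homomorphism $\phi:\F^r\to A_{\mathbf e}$. To encode $\phi$ we fix surjective homomorphisms
$\F^w\to A_e$ and compose them with an arbitrary linear map $\F^r\to(\F^w)^t$. Thus $x$ has
$n=m+wt(r+1)$ bits. If $x$ is uniform, then $j$ and $\mathbf e$ are uniform and independent,
and given these $\phi$ is a uniform homomorphism. For a seed $s\in\F^r$ we define
\begin{align}\label{eq:extractor}
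f_s(x):=\pi_{[\phi(s)]}(j)\,.
\end{align}

\begin{theorem}\label{thm:main}
For every sufficiently large even $r$, the extractor~\eqref{eq:extractor} has $n=\Theta(r^3)$,
$m=\Theta(r^2)$ and $d=r$. For all $\Delta\geq0$ it satisfies
\begin{align}\label{eq:security}
Q(\Ext,n-\Delta)\leq\sqrt2\cdot2^{\Delta/r-r/8}\,,
\end{align}
whereas for all integers $1\leq\gamma\leq r$ it satisfies
\begin{align}\label{eq:attack}
\Errc\big(\Ext,n-\gamma(r+2)\big)\geq1-4\cdot2^{-\gamma}\,.
\end{align}
\end{theorem}

We prove~\eqref{eq:security} and~\eqref{eq:attack} in the next two subsections.

\subsection{Security in Finite Dimensions}

The game enters through the following lemma, which is proved in Appendix~\ref{app:three}.

\begin{lemma}\label{lem:three}
Let $\omega$ be a density matrix, let $U,U'\subseteq\F^r$, and let $s\in\F^r$ lie neither in
the span of $U$ nor in the span of $U'$. Let $D(y)$ be contractions with $\E_yD(y)=0$. Let
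$S(x)$ and $T(x)$ be contractions that depend only on $(j,\mathbf e,\phi|_U)$ and
$(j,\mathbf e,\phi|_{U'})$, respectively. Then
\begin{align}\label{eq:three}
\Big|\E_x\tr\big[D(f_s(x))\,\omega^{1/2}\,S(x)\,T(x)\,\omega^{1/2}\big]\Big|\leq2^{-r^2/8}\,.
\end{align}
\end{lemma}

Note that $s$ may lie in the span of $U\cup U'$, in which case the arguments of $S$ and $T$
together determine $f_s(x)$. The lemma says that a product of matrices cannot make use of this.

\begin{proof}[Proof of~\eqref{eq:security}]
Take a feasible point of~\eqref{eq:Q} with $k=n-\Delta$. After compressing to the support of
$\omega$ we may assume that $\omega$ is invertible. The matrices
$D_s(y):=D_{s,y}-\E_{y'}D_{s,y'}$ are Hermitian contractions with mean zero over $y$. The
objective equals $\E_x\tr[\rho_xH_x]$ with $H_x:=\E_sD_s(f_s(x))$.

We first pass to the $r$-th moment. Operator monotonicity gives
$\rho_x^{1/r}\preceq2^{\Delta/r}\omega^{1/r}$, so $R_x:=\rho_x^{1/(2r)}\omega^{-1/(2r)}$ has
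$\|R_x\|_\infty^2\leq2^{\Delta/r}$. By H\"older's inequality,
\begin{align}
\tr[\rho_xH_x]=\tr\big[\rho_x^{1-1/r}R_x\,\omega^{\frac1{2r}}H_x\omega^{\frac1{2r}}R_x^\dagger\big]
\leq\tr[\rho_x]^{1-1/r}\,2^{\Delta/r}\,\big\|\omega^{\frac1{2r}}H_x\omega^{\frac1{2r}}\big\|_r\,.
\end{align}
Since $r$ is even, a second application of H\"older's inequality gives
\begin{align}\label{eq:moment}
\E_x\tr[\rho_xH_x]\leq2^{\Delta/r}\Big(\E_x\tr\big[(H_x\omega^{1/r})^r\big]\Big)^{1/r}\,.
\end{align}
For seeds $s_1,\dots,s_r$ consider the entire function
\begin{align}
\Phi(z_1,\dots,z_r):=\E_x\tr\big[D_{s_1}(f_{s_1}(x))\,\omega^{z_1}\cdots
D_{s_r}(f_{s_r}(x))\,\omega^{z_r}\big]\,.
\end{align}
The moment in~\eqref{eq:moment} is the average of $\Phi(1/r,\dots,1/r)$ over independent uniform seeds.

Next we bound $\Phi$ for fixed seeds. For a probability vector $p\in\mathbb R^r$ let $M(p)$ be
the supremum of $|\Phi(z)|$ over all $z$ with real part $p$. H\"older's inequality shows that
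$M(p)\leq1$. Hadamard's three-lines theorem, applied to
$\zeta\mapsto\Phi((1-\zeta)p+\zeta p'+\mathrm iq)$ for $q\in\mathbb R^r$, shows that $M$ is
log-convex. Read the positions $a=1,\dots,r$ cyclically, and call $a$ \emph{free} if
\begin{align}\label{eq:free}
s_a\notin\mathrm{span}\{s_{a+1},\dots,s_{a+r/2}\}\quad\text{and}\quad
s_a\notin\mathrm{span}\{s_{a-r/2},\dots,s_{a-1}\}\,.
\end{align}
Let $p^a$ have entries $1/2$ at positions $a-1$ and $a$ and zero elsewhere. If $z$ has real part
$p^a$, then the two powers of $\omega$ next to the $a$-th test equal $\omega^{1/2}$ up to
unitaries that commute with $\omega$, and all other powers are unitary. Collect the tests at
positions $a+1,\dots,a+r/2$ into $S(x)$ and the remaining $r/2-1$ tests into $T(x)$, together
with these unitaries. For free $a$, Lemma~\ref{lem:three} then gives $M(p^a)\leq2^{-r^2/8}$. The
uniform vector is the average of $p^1,\dots,p^r$. Hence, if $N$ positions are not free,
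\begin{align}\label{eq:interpolated}
|\Phi(1/r,\dots,1/r)|\leq\prod_{a=1}^rM(p^a)^{1/r}\leq2^{-(r-N)r/8}\,.
\end{align}

It remains to average over the seeds. Split the cycle into two arcs of $r/2$ positions. We have
$N\leq N_1+\dots+N_4$, where each $N_l$ counts the failures of one of the two conditions
in~\eqref{eq:free} on one arc. To estimate $N_l$, reveal first the seeds outside the arc and
then those in the arc, in decreasing order for the first condition and in increasing order for the
second. When $s_a$ is revealed, the relevant span is already known and has dimension at most
$r/2$. The conditional probability of a failure is therefore at most $2^{-r/2}$, which gives
$\E2^{rN_l/2}\leq2^{r/2}$. By H\"older's inequality,
\begin{align}
\E2^{rN/8}\leq\prod_{l=1}^4\big(\E2^{rN_l/2}\big)^{1/4}\leq2^{r/2}\,.
\end{align}
Together with~\eqref{eq:interpolated} this bounds the moment in~\eqref{eq:moment} by
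$2^{r/2-r^2/8}$, and~\eqref{eq:security} follows.
\end{proof}

\begin{remark}
The proof only needs $\E_x\tr[\rho_x]\leq1$. By compressing to finite-dimensional subspaces and
taking a limit, \eqref{eq:security} therefore also holds for density operators on an
infinite-dimensional Hilbert space. Infinite dimension alone is not enough for the attack below.
\end{remark}

\subsection{Commuting Operator Attack}\label{sec:attack}

We want to place a copy of $G$ at every good left vertex $j$, in such a way that the element $v$
of this copy depends only on the output $\pi_v(j)$. The next lemma, proved in
Appendix~\ref{app:gluing}, shows that no copy collapses under these identifications.

\begin{lemma}\label{lem:gluing}
Let $G$ be a group and let $\cT$ be a bipartite graph with no cycle of length less than $12$.
Suppose that the edges are labeled by elements of $G$ of order two, and that the edges at each left
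vertex have distinct labels. Then there are a group $\Lambda$, an element $g_y\in\Lambda$ of
order two for each right vertex $y$, and an injective homomorphism $\iota_j:G\to\Lambda$ for
each left vertex $j$, such that $\iota_j(v)=g_y$ whenever an edge labeled $v$ joins $j$ and $y$.
\end{lemma}

We apply this to our graph with the left vertices that are not good removed. For any
$g\in\Lambda$, the set $Y_g:=\{y:g_y=g\}$ contains at most one neighbor of each good $j$,
because $\iota_j$ is injective. Counting the edges that end in $Y_g$ and using
Lemma~\ref{lem:permutations} gives $|V||Y_g|\leq2|Y|$, that is,
\begin{align}\label{eq:spread}
\Pr_y[g_y=g]\leq2/|V|\leq2^{1-2r^2}\,.
\end{align}
Call $x$ good if its vertex $j$ is good, and in this case let $\Lambda_x$ be the subgroup
generated by the elements $g_{f_s(x)}=\iota_j([\phi(s)])$ for $s\in\F^r$. It is contained in
a homomorphic image of $\F^r\times\{\pm1\}$, so $|\Lambda_x|\leq2^{r+1}$. For all other $x$ let
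$\Lambda_x:=\{1\}$.

Let $\cM$ be the group von Neumann algebra of the direct power $\Lambda^\gamma$. Its trace
$\tau$ is one on the identity and zero on every other group element. Consider the projections
\begin{align}\label{eq:projections}
P_x:=\frac1{|\Lambda_x|^\gamma}\sum_{g\in\Lambda_x^\gamma}g\quad\text{and}\quad
\Pi_y:=\frac1{2^\gamma}\sum_{g\in\{1,g_y\}^\gamma}g\,.
\end{align}
They satisfy $\tau(P_x)\geq2^{-\gamma(r+1)}$, $\tau(\Pi_y)=2^{-\gamma}$ and
\begin{align}\label{eq:membership}
\frac{\tau(P_x\Pi_y)}{\tau(P_x)}=
\begin{cases}1&\text{if }g_y\in\Lambda_x\,,\\2^{-\gamma}&\text{otherwise.}\end{cases}
\end{align}

\begin{proof}[Proof of~\eqref{eq:attack}]
Put $\delta:=2^{-\gamma}$, $\rho_x:=(1-\delta)P_x/\tau(P_x)+\delta\,\id$ and
$\sigma:=\E_x\rho_x$. Both $\rho_x$ and $\sigma$ have trace one and lie between $\delta\,\id$ and
$2^{\gamma(r+1)}\id$. On $\cH=L^2(\cM,\tau)$ take $\psi:=\sigma^{1/2}$, let $D_{s,y}$ be left
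multiplication by $\Pi_y$, and let $E_x$ be right multiplication by
$2^{-n}\sigma^{-1/2}\rho_x\sigma^{-1/2}$. Left and right multiplications commute, the $E_x$ sum
to the identity, and $0\preceq E_x\preceq2^{-n+\gamma(r+2)}\id$. So this is a feasible point
of~\eqref{eq:co} for $k=n-\gamma(r+2)$. Since
$\langle\psi|E_xD_{s,y}|\psi\rangle=2^{-n}\tau(\rho_x\Pi_y)$, its value is
\begin{align}
\E_{x,s}\tau\big(\rho_x\Pi_{f_s(x)}\big)-\tau\big(\sigma\bar\Pi\big)\quad\text{with}\quad
\bar\Pi:=\E_y\Pi_y\,.
\end{align}
By~\eqref{eq:membership} the first term is at least $(1-\delta)(1-1/|V|)\geq1-2\delta$. For the
second term, note that $\tau(\Pi_y\Pi_{y'})=\delta^2$ unless $g_y=g_{y'}$. Thus~\eqref{eq:spread}
gives $\tau((\bar\Pi-\delta)^2)\leq2^{1-2r^2}\leq2^{-\gamma(r+3)}$. As
$\tau(\sigma^2)\leq2^{\gamma(r+1)}$, the Cauchy--Schwarz inequality yields
$\tau(\sigma\bar\Pi)\leq2\delta$. The value is therefore at least $1-4\delta$.
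\end{proof}

\section{Applications}\label{sec:applications}

\subsection{SDP Hierarchies}

Every level of the hierarchy of~\cite[Section 2.4]{BFS16} is an upper bound on~\eqref{eq:co},
and the value of~\eqref{eq:co} can only grow when $k$ decreases. Theorem~\ref{thm:main} with $\Delta=r^2/16$ and
$\gamma=\lfloor r/32\rfloor$ thus gives the following.

\begin{corollary}\label{cor:sdp}
For infinitely many $n$ there are an extractor on $n$ bits and $k=n-\Theta(n^{2/3})$ such that
\begin{align}
\Err^*(\Ext,k)\leq Q(\Ext,k)\leq2^{-\Omega(n^{1/3})}\quad\text{but}\quad
\inf_{\ell\geq1}\Err^{\sdp_\ell}(\Ext,k)\geq1-2^{-\Omega(n^{1/3})}\,.
\end{align}
\end{corollary}

The same lower bound holds for the hierarchy of Pironio, Navascu\'es and Ac\'in~\cite{PNA10}, and
for any other relaxation whose constraints are valid for commuting operators. In particular,
non-commutative sums of squares are not a complete proof system for quantum-proof extraction.
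This remains so if the certificate is only required to cover a small constant fraction of the
true leakage.

It is shown in~\cite[Section 3.3]{BFS16} that $\Err^{\sdp_1}(\Ext,k)$ is at most $O(2^{n-k})$
times the classical error at min-entropy $k-1$. For $\gamma=3$ and $k=n-3(r+2)$, our extractor
has $\Errc(\Ext,k)\geq1/2$ and $Q(\Ext,k-1)=O(2^{-(n-k)/24})$. A factor exponential in the
leakage is thus necessary at every level, even when the classical error is replaced by $Q$.

\subsection{One-Way Communication}

Suppose that Alice holds $x$, Bob holds $y$, and Bob has to output $F(x,y)$ with error at most
$1/3$ after a single message from Alice. In the tensor product model the players share a state
of any finite dimension and the message may be quantum. In the commuting operator model Alice
measures a shared state and sends the outcome, and Bob then performs a measurement that commutes with
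hers. We consider the partial function defined for good $x$ by
\begin{align}
F(x,y):=\begin{cases}1&\text{if }y=f_s(x)\text{ for some }s\,,\\
0&\text{if }g_y\notin\Lambda_x\,.\end{cases}
\end{align}

\begin{corollary}
The function $F$ can be computed with $O(n^{1/3})$ bits in the commuting operator model, but it
requires $\Omega(n^{2/3})$ qubits in the tensor product model.
\end{corollary}

\begin{proof}
Take $\gamma=2$ and let the players share $2^{2r+3}$ copies of the vector $\id\in L^2(\cM,\tau)$.
Alice measures right multiplication by $P_x$ on each copy. Except with probability at most
$\exp(-2)$ she obtains the outcome one on some copy, and she sends its index or reports failure.
This takes $2r+4$ bits. Bob outputs zero on failure, and otherwise measures left multiplication
by $\Pi_y$ on that copy. By~\eqref{eq:membership} the error is at most $1/4$.

Now take a tensor product protocol with a message of $q$ qubits. Let $\rho_x$ be the joint
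state of the message and Bob's system. Its marginal $\beta$ on Bob's system does not depend on
$x$, and $\rho_x\preceq2^q\,\id\otimes\beta=2^{2q}\omega$ for a fixed density matrix $\omega$.
Use Bob's accepting operators as the tests in~\eqref{eq:Q}. The pair $(x,f_s(x))$ has $F=1$ with
probability $1-o(1)$, and by~\eqref{eq:spread} an independent uniform pair has $F=0$ with
probability $1-o(1)$. Hence $Q(\Ext,n-2q)\geq1/3-o(1)$, and~\eqref{eq:security} gives
$q\geq r^2/16-O(r)$.
\end{proof}

We do not know whether the quadratic gap can be made exponential, or whether the two models
also differ for sources of low min-entropy, such as $k=n/2$. Our permutations are obtained by
the probabilistic method, and an explicit choice would be of interest as well.

\appendix

\section{Missing Proofs for the Extractor}

\subsection{Random Permutations}\label{app:permutations}

\begin{proof}[Proof of Lemma~\ref{lem:permutations}]
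Choose the $\pi_v$ independently and uniformly. We use the matrix Hoeffding
inequality~\cite[Theorem 1.3]{Tro12}: the largest eigenvalue of the average of $q$ independent
mean-zero Hermitian contractions of size $L$ exceeds $\lambda$ with probability at most
$L\exp(-q\lambda^2/8)$. Let $X_v$ be the permutation matrix of $\pi_v$ minus the projection onto
the constant functions. This is a contraction with mean zero. Applying the inequality to the
Hermitian dilations of the $X_{vz}$ gives
\begin{align}
\Pr\Big[\exists v\in V:\Big\|\E_{z\in Z}X_{vz}\Big\|_\infty>2^{-r^2/2}\Big]
\leq|V|\cdot2^{m+1}\exp\big(-2^{r^2}/8\big)\,.
\end{align}
This tends to zero because $m$ and $\log|V|$ are $O(r^2)$. The first claim follows by applying
the norm bound to each coordinate of $F$.

Every vertex has exactly one edge with each label, so a walk from $j$ is determined by its
sequence of labels. There are at most $5|V|^{10}$ such sequences of length $2,4,6,8$ or $10$.
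Follow one of them and reveal the values of the permutations as they are needed. If the walk is
a cycle, then its last edge has not been revealed before, and a newly revealed edge ends in $j$
with probability at most $1/(2^m-10)$. Since $2^m\geq|V|^{12}$, the vertex $j$ fails to be good
with probability at most $10/|V|^2$. By Markov's inequality the second claim fails with
probability at most $10/|V|$. For large $r$ both claims therefore hold simultaneously with
positive probability.
\end{proof}

\subsection{Products of Three Operators}\label{app:three}

All characters below take values in $\{\pm1\}$. For a contraction-valued function $F$ on an
elementary abelian $2$-group we put $\hat F(\chi):=\E_g\chi(g)F(g)$. Parseval's identity gives
\begin{align}\label{eq:parseval}
\sum_\chi\hat F(\chi)^\dagger\hat F(\chi)\preceq\id\quad\text{and}\quad
\sum_\chi\hat F(\chi)\hat F(\chi)^\dagger\preceq\id\,.
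\end{align}

\begin{proof}[Proof of Lemma~\ref{lem:three}]
For $j\in Y$, $\xi\in\F^t$ and $h\in\bigcup_{\mathbf e}A_{\mathbf e}$ define the contraction
\begin{align}
D_{j,\xi}(h):=\E_{b\in\F^t}(-1)^{\xi\cdot b}D\big(\pi_{[hJ^b]}(j)\big)\,,\quad\text{so that}\quad
D_{j,\xi}(hJ^b)=(-1)^{\xi\cdot b}D_{j,\xi}(h)\,.
\end{align}
It depends on the group element $h$ and not on the tuple $\mathbf e$. It vanishes for
$\xi\notin\cC$, because $[hJ^b]=[h]$ for $b\in\cC^\perp$. Hence
$D(f_s(x))=\sum_{\xi\in\cC}D_{j,\xi}(\phi(s))$, and the expectation in~\eqref{eq:three} equals
$\sum_{\xi\in\cC}W_\xi$ with
\begin{align}
W_\xi:=\E_x\tr\big[D_{j,\xi}(\phi(s))\,\omega^{1/2}S(x)T(x)\,\omega^{1/2}\big]\,.
\end{align}

For $\xi=0$ we use expansion. We have $\|S(x)T(x)\omega^{1/2}\|_2\leq1$, and $j$ is independent
of $\phi(s)$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:permutations} with
$F(y)=D(y)\omega^{1/2}$ give
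\begin{align}\label{eq:zero}
|W_0|\leq\Big(\E_x\big\|D_{j,0}(\phi(s))\,\omega^{1/2}\big\|_2^2\Big)^{1/2}\leq2^{-r^2/2}\,.
\end{align}

For $\xi\neq0$ we show that $|W_\xi|\leq\vartheta^{|\xi|}$, where $|\xi|$ is the Hamming weight.
We fix $j$ throughout. By the assumption on $s$, there are linear functionals $\alpha,\alpha'$
on $\F^r$ with $\alpha(s)=\alpha'(s)=1$ such that $\alpha$ vanishes on $U'$ and $\alpha'$
vanishes on $U$. Given $\mathbf e$, a uniform homomorphism can be sampled as
\begin{align}
\phi(u)=\phi_0(u)\,g^{\alpha(u)}(gh)^{\alpha'(u)}\,,
\end{align}
where $\phi_0$ is uniform subject to $\phi_0(s)=1$, and $g,h\in A_{\mathbf e}$ are uniform, all
independently. Then $\phi(s)=h$. For fixed $\mathbf e$ and $\phi_0$, the matrix $S$ is a
function of $g$ and the matrix $T$ is a function of $gh$. Averaging over $g$ shows that the
expectation defining $W_\xi$, conditioned on $j$, is
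\begin{align}\label{eq:fourier}
\E_{\mathbf e,\phi_0}\E_{h\in A_{\mathbf e}}\sum_\chi\chi(h)\,
\tr\big[D_{j,\xi}(h)\,\omega^{1/2}\hat S(\chi)\hat T(\chi)\,\omega^{1/2}\big]\,.
\end{align}
Here $\chi$ ranges over the characters of $A_{\mathbf e}$, and $\hat S$ and $\hat T$ depend on
$\mathbf e$ and $\phi_0$ but not on $h$.

We now sample $h$ in a way that contains many copies of $\cG$. Let $\nu_e$ be the distribution
of a uniform element of Bob's subgroup $B$ when Alice's question is $e$. Since
$\mu\leq1/|A_e|$, the uniform distribution on $A_e$ equals $\mu\nu_e+(1-\mu)\nu'_e$ for some
probability distribution $\nu'_e$. Form a set $I$ by including each $i$ with $\xi_i=1$ independently with
probability $\mu$. For $i\in I$, draw a question pair $(e_i,B_i)$ of $\cG$ and then $h_i$
uniformly from $B_i$. For $i\notin I$, draw $e_i$ uniformly, and draw $h_i$ from $\nu'_{e_i}$ if
$\xi_i=1$ and uniformly from $A_{e_i}$ if $\xi_i=0$. This gives $(\mathbf e,h)$ the correct distribution.

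Condition on $I$ and on $(e_i,h_i)$ for all $i\notin I$. Then $D_{j,\xi}$ restricts to a
function $F_B$ on $B:=\prod_{i\in I}B_i$. This function is determined by $B$ and does not depend
on $(e_i)_{i\in I}$ or $\phi_0$. Moreover $\hat F_B(\chi')=0$ unless $\chi'$ sends the element $J$
in each coordinate $i\in I$ to $-1$. Averaging over $(h_i)_{i\in I}\in B$ turns the sum
in~\eqref{eq:fourier} into
\begin{align}
\sum_\chi\pm\tr\big[\hat F_B(\chi|_B)\,\omega^{1/2}\hat S(\chi)\cdot\hat T(\chi)\,\omega^{1/2}\big]\,.
\end{align}
By~\eqref{eq:parseval} we have $\sum_\chi\|\hat T(\chi)\omega^{1/2}\|_2^2\leq1$. By the
Cauchy--Schwarz inequality, the squared modulus of the last display is therefore at most
\begin{align}\label{eq:strategy}
\sum_\chi\tr\big[\hat F_B(\chi|_B)^\dagger\hat F_B(\chi|_B)\,\omega^{1/2}\,
\hat S(\chi)\hat S(\chi)^\dagger\,\omega^{1/2}\big]\,.
\end{align}
In view of~\eqref{eq:selfpolar}, this describes a finite-dimensional strategy for
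$\cG^{\otimes|I|}$. Bob measures with the operators $\hat F_B(\chi')^\dagger\hat F_B(\chi')$ and
answers $\chi'$. Alice samples $\phi_0$ privately, measures with the transposes of
$\hat S(\chi)\hat S(\chi)^\dagger$, and answers with the coordinates of $\chi$ in $I$. Both
families can be completed to measurements by~\eqref{eq:parseval}. Every nonzero term
of~\eqref{eq:strategy} belongs to a winning pair of answers, so the average
of~\eqref{eq:strategy} over the questions and $\phi_0$ is at most $\theta^{|I|}$. Jensen's
inequality and~\eqref{eq:constants} now give
\begin{align}
|W_\xi|\leq\E_I\theta^{|I|/2}=\vartheta^{|\xi|}\,.
\end{align}

Every nonzero $\xi\in\cC$ has weight at least $t/4$, and $\vartheta^{t/4}\leq2^{-3r^2}$.
Together with~\eqref{eq:zero} we obtain
$\sum_{\xi\in\cC}|W_\xi|\leq2^{-r^2/2}+2^{2r^2}2^{-3r^2}\leq2^{-r^2/8}$.
\end{proof}

\section{Gluing Groups along a Graph}\label{app:gluing}

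\begin{proof}[Proof of Lemma~\ref{lem:gluing}]
Assign a copy $G_j$ of $G$ to each left vertex $j$, and a group $G_y=\{1,g_y\}$ to each right
vertex $y$. Let $\Lambda$ be the free product of these groups modulo the relations that identify
$v\in G_j$ with $g_y$ for each edge $jy$ labeled $v$. Each edge thus determines a common
subgroup of order two of the groups at its ends. We have to show that every vertex group injects
into $\Lambda$.

By a \emph{picture} we mean a finite connected graph drawn on the sphere, with loops and
multiple arcs allowed, together with the following data. Each node has a type, which is a
vertex of $\cT$. Each arc is either \emph{internal} and joins nodes of the same type $a$, or it
joins nodes whose types are adjacent in $\cT$. An oriented arc carries an element of $G_a$ in
the first case and an element of the common subgroup in the second. Reversing the arc inverts
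the element. The value of a node of type $a$ is the product in $G_a$ of the elements on its
outgoing arcs in counterclockwise order, which is defined up to conjugacy. We require that
exactly one node, the \emph{root}, has a nontrivial value.

Suppose that some $g\neq1$ in a vertex group is trivial in $\Lambda$. Present $\Lambda$ by the
multiplication tables of the vertex groups and the identifying relations of length two. By van
Kampen's lemma~\cite[Chapter V]{LS77} there is a diagram over this presentation whose boundary
is the single letter $g$. Take its dual graph on the sphere. Subdivide each arc by a node whose
type is the vertex to which the letter on that arc belongs. Then erase the nodes dual to the
relations of length two, uniting their two arcs. The result is a picture whose root is dual to
the outer face. It thus suffices to show that there are no pictures. Consider one with the
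smallest number of arcs. It has the following three properties.

\emph{No arc carries the identity.} Otherwise delete this arc and keep the component of the root.

\emph{No arc is internal.} An internal arc with distinct ends can be contracted. One of the ends
has trivial value, and the merged node has the value of the other end up to conjugacy. An
internal loop at a node $o$ divides the sphere into two open discs, and we choose one that does
not contain the root. Let $h$ be the product of the elements on the arcs that leave $o$ into
this disc. If $h\neq1$, then $o$ and the contents of the disc form a smaller picture with root
$o$. If $h=1$, then deleting the loop and the contents of the disc preserves the value of $o$
and again gives a smaller picture.

\emph{Two distinct arcs that are consecutive at a node lead to nodes of different types.} Suppose
that such arcs lead from $o$ to nodes $o'$ and $o''$ of the same type. They lie over the same
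edge of $\cT$, and so by the first two properties they carry the same involution. Detach the
second arc from $o$ and slide its end along the first arc to $o'$, so that it becomes an internal
arc from $o'$ to $o''$. Replace the element on the first arc by the identity. No value changes,
and we obtain a minimal picture that violates the first property.

We now count. Let $L\geq1$ be the number of arcs. Each arc joins a node of left type to a node
of right type. A node other than the root cannot have degree one. If it has left type, it cannot
have degree two either, because its two arcs would lie over different edges of $\cT$ and carry
distinct involutions. So there are at most $1+L/3+L/2$ nodes. By the third property, the types
along the boundary of a face form a closed walk in $\cT$ that does not backtrack, except
possibly once at a root of degree one. Such a walk contains a cycle and has length at least
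$12$. So there are at most $2L/12$ faces. Euler's formula now gives
\begin{align}
2\leq\Big(1+\frac L3+\frac L2\Big)-L+\frac L6=1\,,
\end{align}
which is a contradiction.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ALRT11} S.~Aaronson, F.~Le Gall, A.~Russell and S.~Tani. The one-way communication
complexity of subgroup membership. \emph{Chicago J. Theoret. Comput. Sci.}, 2011.

\bibitem{ALT26} V.~Alekseev, J.~Liu and A.~Thom. Spectral gap, internality of relative
commutants, and non-hyperlinear groups. arXiv:2609.37761, 2026.

\bibitem{AKLN26} R.~Anselm, S.~Kundu, O.~Lalonde and A.~Nayak. An exponential separation between
entanglement-assisted and unassisted one-way quantum communication. arXiv:2610.02099, 2026.

\bibitem{BFS16} M.~Berta, O.~Fawzi and V.~B.~Scholz. Quantum bilinear optimization.
\emph{SIAM J. Optim.} 26, 2016.

\bibitem{BFS17} M.~Berta, O.~Fawzi and V.~B.~Scholz. Quantum-proof randomness extractors via
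operator space theory. \emph{IEEE Trans. Inf. Theory} 63, 2017. arXiv:1409.3563.

\bibitem{BFuS16} M.~Berta, F.~Furrer and V.~B.~Scholz. The smooth entropy formalism for von
Neumann algebras. \emph{J. Math. Phys.} 57, 2016.

\bibitem{BH99} M.~R.~Bridson and A.~Haefliger. \emph{Metric Spaces of Non-Positive Curvature}.
Springer, 1999.

\bibitem{Cha16} S.~O.~Chan. Approximation resistance from pairwise-independent subgroups.
\emph{J. ACM} 63, 2016.

\bibitem{CLS17} R.~Cleve, L.~Liu and W.~Slofstra. Perfect commuting-operator strategies for
linear system games. \emph{J. Math. Phys.} 58, 2017.

\bibitem{DPVR12} A.~De, C.~Portmann, T.~Vidick and R.~Renner. Trevisan's extractor in the
presence of quantum side information. \emph{SIAM J. Comput.} 41, 2012.

\bibitem{DSV15} I.~Dinur, D.~Steurer and T.~Vidick. A parallel repetition theorem for entangled
projection games. \emph{Comput. Complexity} 24, 2015. arXiv:1310.4113.

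\bibitem{GYZ26} M.~Gao, T.~Yu and L.~Zhi. An explicit counterexample to Tsirelson's problem via a
linear system game. arXiv:2610.10248, 2026.

\bibitem{GKKRW08} D.~Gavinsky, J.~Kempe, I.~Kerenidis, R.~Raz and R.~de Wolf. Exponential
separation for one-way quantum communication complexity, with applications to cryptography.
\emph{SIAM J. Comput.} 38, 2008.

\bibitem{GT10} B.~Green and T.~Tao. Linear equations in primes. \emph{Ann. of Math.} 171, 2010.

\bibitem{Has01} J.~H{\aa}stad. Some optimal inapproximability results. \emph{J. ACM} 48, 2001.

\bibitem{JNVWY20} Z.~Ji, A.~Natarajan, T.~Vidick, J.~Wright and H.~Yuen.
$\mathrm{MIP}^*=\mathrm{RE}$. arXiv:2001.04383, 2020.

\bibitem{KT08} R.~K\"onig and B.~M.~Terhal. The bounded-storage model in the presence of a
quantum adversary. \emph{IEEE Trans. Inf. Theory} 54, 2008.

\bibitem{LS77} R.~C.~Lyndon and P.~E.~Schupp. \emph{Combinatorial Group Theory}. Springer, 1977.

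\bibitem{PS23} C.~Paddock and W.~Slofstra. Satisfiability problems and algebras of boolean
constraint system games. arXiv:2310.07901, 2023.

\bibitem{PNA10} S.~Pironio, M.~Navascu\'es and A.~Ac\'in. Convergent relaxations of polynomial
optimization problems with noncommuting variables. \emph{SIAM J. Optim.} 20, 2010.

\bibitem{Ren05} R.~Renner. \emph{Security of Quantum Key Distribution}. PhD thesis, ETH Zurich, 2005.

\bibitem{ST00} A.~Samorodnitsky and L.~Trevisan. A PCP characterization of NP with optimal
amortized query complexity. In \emph{Proc. STOC}, 2000.

\bibitem{Sta91} J.~R.~Stallings. Non-positively curved triangles of groups. In \emph{Group Theory
from a Geometrical Viewpoint}. World Scientific, 1991.

\bibitem{TV25} A.~Taller and T.~Vidick. Approximating the quantum value of an LCS game is RE-hard.
Preprint, 2025.

\bibitem{Tro12} J.~A.~Tropp. User-friendly tail bounds for sums of random matrices.
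\emph{Found. Comput. Math.} 12, 2012.

\bibitem{Wat00} J.~Watrous. Succinct quantum proofs for properties of finite groups. In
\emph{Proc. FOCS}, 2000.

\end{thebibliography}

\end{document}
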